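# The Laplace exponent of a vector of gamma random measures by one integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leisen, Lijoi and Spanò obtained a vector of dependent Dirichlet processes by normalizing a vector of gamma completely random measures. Their main result is a closed form for its Laplace exponent, valid in any dimension and for any pattern of ties among the arguments. We give a short, self-contained proof. One integration by parts yields an interpolation identity, from which the formula can be read off both with and without ties. No series expansion, change of variables or mixture representation is needed. For positive arguments, the same proof covers every Lévy density on the positive orthant that depends only on the sum of the coordinates.

**Keywords and phrases:** Bayesian nonparametrics, completely random measure, Dirichlet process, Laplace exponent, multivariate Lévy measure, Newton interpolation.

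## 1. Introduction

A Bayesian nonparametric model for $n$ related samples calls for a prior on $n$ dependent probability measures. One way to build it is to take a vector $(\tilde\mu_1,\dots,\tilde\mu_n)$ of completely random measures (CRMs) and divide each component by its total mass. Moments, correlations and partition probabilities are then derived from the joint Laplace transform of the vector, so that an explicit form of this transform is of considerable value.

Leisen, Lijoi and Spanò [6] proposed a vector with gamma margins whose jumps $\boldsymbol y\in(0,\infty)^n$ have Lévy density $\rho_n(|\boldsymbol y|)$, where $|\boldsymbol y|=y_1+\dots+y_n$ and

$$\rho_n(s)=\sum_{i=0}^{n-1}\frac{(n-1)!}{(n-1-i)!}\,\frac{\mathrm e^{-s}}{s^{i+1}},\qquad s>0. \tag{1}$$

Their main result, Proposition 2 of [6], evaluates the associated Laplace exponent

$$\psi(\boldsymbol\lambda)=\int_{(0,\infty)^n}\left[1-\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}\right]\rho_n(|\boldsymbol y|)\,\mathrm d\boldsymbol y. \tag{2}$$

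We use the same symbol $\psi$ in all dimensions, with $n$ always equal to the number of arguments.

### 1.1. Earlier derivations

The proof in [6] starts from a direct calculation for $n=2$. For general $n$, the exponential in (2) is expanded in a multiple power series. Dirichlet integrals and a combinatorial sum then lead to a recursion in the dimension, and induction settles the case of distinct arguments. Ties require a second expansion. The series converge only for small $\boldsymbol\lambda$, so an analytic continuation is also implicit. Analogous formulas for stable margins appear in [5] and [9].

The simplest earlier derivation that we know of is due to Griffin and Leisen [4]. They identify (1) as the density of a compound random measure with exponential scores (Corollary 4.1). They then recover the formula from general results on such measures (Theorems 3.1, 4.2 and 4.3, and Corollary 4.2). This route becomes much shorter when specialized to (1), but it still has four ingredients:

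- the mixture representation $\rho_n(s)=\int_0^1 z^{-n-1}\mathrm e^{-s/z}\,\mathrm dz$;
- the resulting reduction of (2) to $\int_0^1[1-\prod_i(1+z\lambda_i)^{-1}]\,z^{-1}\mathrm dz$;
- for distinct arguments, a decomposition of the new integrand into partial fractions;
- for ties, a second identity, which expresses the powers $(1+z\lambda)^{-m}$ as derivatives and has to be carried through the integral.

### 1.2. Main results and outline of the paper

We prove Proposition 2 of [6] in full, working directly with (2). Since $\rho_n=-\rho_{n-1}'$, integration by parts in $y_i$ shows that deleting the argument $\lambda_i$ lowers $\psi(\boldsymbol\lambda)$ by $\lambda_iK(\boldsymbol\lambda)$, where $K(\boldsymbol\lambda)$ *does not depend on $i$*. Hence $K$ can be eliminated without being computed. What remains is an interpolation identity. At distinct nodes it gives the formula without ties, and at equal nodes it gives the rule for ties. The only integral we evaluate is the one-dimensional gamma exponent.

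Several ingredients are known. The recursion (8) below is, for distinct arguments, Lemma 1 of [6]; we prove it afresh. The derivative form (3) of the density appears, for compound random measures with exponential scores, in Theorem 4 of [8]. Writing a Laplace exponent in terms of tail integrals is a standard device, used for bivariate CRMs in [3]. Iterating a recursion such as (8) is the classical way to reach Newton's interpolation formula; see [2]. Our contribution is to obtain the recursion by eliminating $K$, and to observe that it accounts for the ties as well.

Section 2 collects the elementary facts we need, and Section 3 contains the proof. In Section 4 we check that the argument also applies to densities that are not mixtures of exponentials. The bivariate results of [6] on copulas, moments and partitions are not revisited.

## 2. Gamma CRM vectors

Let $P_0$ be a probability measure on a Polish space $\mathbb X$ and let $c>0$. The vector of [6] is $\tilde{\boldsymbol\mu}=\sum_r\boldsymbol J_r\,\delta_{X_r}$, where the points $(\boldsymbol J_r,X_r)$ form a Poisson process on $(0,\infty)^n\times\mathbb X$ with intensity $\rho_n(|\boldsymbol y|)\,\mathrm d\boldsymbol y\;cP_0(\mathrm dx)$. For a Borel set $A$ and $\boldsymbol\lambda\in[0,\infty)^n$, it satisfies

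$$\mathbb E\left[\mathrm e^{-\langle\boldsymbol\lambda,\tilde{\boldsymbol\mu}(A)\rangle}\right]=\mathrm e^{-cP_0(A)\,\psi(\boldsymbol\lambda)}.$$

We shall use three immediate consequences of (1) and (2).

(i) The sum in (1) is the Leibniz expansion of a derivative of the product $\mathrm e^{-s}\cdot s^{-1}$:

$$\rho_n(s)=\Big(-\frac{\mathrm d}{\mathrm ds}\Big)^{n-1}\frac{\mathrm e^{-s}}{s},\qquad\text{so that}\quad\rho_n=-\rho_{n-1}'\quad(n\ge2). \tag{3}$$

(ii) The function $\psi$ is symmetric, and it is finite and smooth on $(-1,\infty)^n$ by dominated convergence. Indeed, $\rho_n(s)$ is $O(s^{-n})$ at zero and $O(\mathrm e^{-s})$ at infinity. Hence the integrand in (2) and all its $\boldsymbol\lambda$-derivatives are $O(|\boldsymbol y|^{1-n})$ near the origin and decay exponentially at infinity, locally uniformly in $\boldsymbol\lambda$.

(iii) For $n=1$ one has $\psi(0)=0$ and $\psi'(x)=\int_0^\infty\mathrm e^{-(1+x)y}\,\mathrm dy=1/(1+x)$. Thus $\psi(x)=\log(1+x)$.

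## 3. The Laplace exponent

Throughout this section the arguments of $\psi$ range over $(-1,\infty)$. This includes the values considered in [6], and a zero coordinate needs no special treatment. The result to be proved is the following.

**Proposition 1** (Leisen, Lijoi and Spanò). *Let $n\ge1$, and suppose that the coordinates of $\boldsymbol\lambda\in(-1,\infty)^n$ take the distinct values $\tilde\lambda_1,\dots,\tilde\lambda_l$ with multiplicities $n_1,\dots,n_l$. Then the exponent defined by (1) and (2) is*

$$\psi(\boldsymbol\lambda)=\left(\prod_{i=1}^l\frac{1}{(n_i-1)!}\,\frac{\partial^{n_i-1}}{\partial\tilde\lambda_i^{\,n_i-1}}\right)\left(\phi_l(\tilde\lambda_1,\dots,\tilde\lambda_l)\prod_{i=1}^l\tilde\lambda_i^{\,n_i-1}\right), \tag{4}$$

*where, for pairwise distinct $x_1,\dots,x_l$,*

$$\phi_l(x_1,\dots,x_l)=\sum_{i=1}^l\frac{x_i^{\,l-1}\log(1+x_i)}{\prod_{j\ne i}(x_i-x_j)}. \tag{5}$$

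The proof rests on a single identity. In it, $\boldsymbol\xi$ stands for a fixed, possibly empty, list of further arguments.

**Lemma 1.** *Given $m\ge1$ and $a_1,\dots,a_{m-1}$, not necessarily distinct, there is a polynomial $P$ of degree at most $m-2$ (with $P=0$ if $m=1$) such that, for all $x>-1$,*

$$x^{m-1}\,\psi(x,\boldsymbol\xi)=P(x)+\psi(x,a_1,\dots,a_{m-1},\boldsymbol\xi)\prod_{j=1}^{m-1}(x-a_j). \tag{6}$$

*Proof.* Let $\boldsymbol\lambda$ have $k\ge2$ coordinates, and let the subscript $-i$ denote deletion of the $i$th coordinate. Fix $\boldsymbol y_{-i}\in(0,\infty)^{k-1}$. By (3), integration by parts in $y_i$ gives

$$\int_0^\infty\left[1-\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}\right]\rho_k(|\boldsymbol y|)\,\mathrm dy_i=\left[1-\mathrm e^{-\langle\boldsymbol\lambda_{-i},\boldsymbol y_{-i}\rangle}\right]\rho_{k-1}(|\boldsymbol y_{-i}|)+\lambda_i\int_0^\infty\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}\rho_{k-1}(|\boldsymbol y|)\,\mathrm dy_i.$$

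Integrating over $\boldsymbol y_{-i}$, we find

$$\psi(\boldsymbol\lambda)=\psi(\boldsymbol\lambda_{-i})+\lambda_iK(\boldsymbol\lambda),\qquad K(\boldsymbol\lambda)=\int_{(0,\infty)^k}\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}\rho_{k-1}(|\boldsymbol y|)\,\mathrm d\boldsymbol y. \tag{7}$$

Here $K(\boldsymbol\lambda)$ is the same for every $i$, and it is finite by the bounds in (ii). For $\boldsymbol\lambda=(x,a,\boldsymbol\xi)$ we thus have $\psi(x,\boldsymbol\xi)=\psi(\boldsymbol\lambda)-aK(\boldsymbol\lambda)$ and $\psi(a,\boldsymbol\xi)=\psi(\boldsymbol\lambda)-xK(\boldsymbol\lambda)$. Multiply the first equality by $x$ and the second by $a$, and subtract. The terms in $K$ cancel, leaving

$$x\,\psi(x,\boldsymbol\xi)=a\,\psi(a,\boldsymbol\xi)+(x-a)\,\psi(x,a,\boldsymbol\xi). \tag{8}$$

Now (6) is trivial for $m=1$. To pass from $m$ to $m+1$, multiply (6) by $x$ and apply (8), with $a=a_m$, to $x\,\psi(x,a_1,\dots,a_{m-1},\boldsymbol\xi)$. The new polynomial is $xP(x)+a_m\psi(a_1,\dots,a_m,\boldsymbol\xi)\prod_{j<m}(x-a_j)$, which has degree at most $m-1$. $\square$

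*Proof of Proposition 1.* First let $x_1,\dots,x_l$ be distinct, and use (6) with $m=l$, $a_j=x_j$ and $\boldsymbol\xi$ empty. Together with (iii), it shows that the polynomial

$$P(x)+\psi(x_1,\dots,x_l)\prod_{j=1}^{l-1}(x-x_j),$$

of degree at most $l-1$, agrees with $x^{l-1}\log(1+x)$ at $x=x_1,\dots,x_l$. By Lagrange's interpolation formula, its coefficient of $x^{l-1}$ is the sum in (5). Hence

$$\psi(x_1,\dots,x_l)=\phi_l(x_1,\dots,x_l). \tag{9}$$

Next use (6) with all the $a_j$ equal to $a$, and differentiate $m-1$ times with respect to $x$ at $x=a$. The polynomial $P$ disappears. In the other term, all the derivatives must fall on $(x-a)^{m-1}$. Therefore

$$\frac1{(m-1)!}\,\frac{\partial^{m-1}}{\partial a^{m-1}}\left[a^{m-1}\psi(a,\boldsymbol\xi)\right]=\psi(\underbrace{a,\dots,a}_{m},\boldsymbol\xi). \tag{10}$$

In words, the operator on the left replaces one argument of $\psi$ by $m$ copies of it. Applying it with $m=n_i$ to each variable $\tilde\lambda_i$ of $\psi(\tilde\lambda_1,\dots,\tilde\lambda_l)$ in turn produces $\psi(\boldsymbol\lambda)$. Since (9) holds in a neighbourhood of $(\tilde\lambda_1,\dots,\tilde\lambda_l)$, this is (4). $\square$

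**Example 1.** For $n=2$, equations (9) and (10) read

$$\psi(a,b)=\frac{a\log(1+a)-b\log(1+b)}{a-b}\quad(a\ne b),\qquad\psi(a,a)=\log(1+a)+\frac a{1+a},$$

in agreement with Proposition 3 of [6].

## 4. Other Lévy densities depending on the sum

Corollary 4.2 of [4] extends (4) to all compound random measures with independent exponential scores. The proof above shows that no such mixture structure is required. It is enough that the Lévy density be a function of $|\boldsymbol y|$. For probability laws, this symmetry is studied under the names of Schur-constancy [1] and $\ell_1$-norm symmetry [7].

**Proposition 2.** *Fix $n\ge1$, and let $r:(0,\infty)\to[0,\infty)$ be a measurable function with $\int_{(0,\infty)^n}\min\{1,|\boldsymbol y|\}\,r(|\boldsymbol y|)\,\mathrm d\boldsymbol y<\infty$. Define $\psi$ by (2) with $r$ in place of $\rho_n$. Then (4) holds for every $\boldsymbol\lambda\in(0,\infty)^n$, provided that $\log(1+x_i)$ in (5) is replaced by the marginal exponent $\psi(x_i,0,\dots,0)$.*

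*Proof.* Redefine $\rho_n=r$ and $\rho_{k-1}(s)=\int_s^\infty\rho_k(t)\,\mathrm dt$ for $k=n,\dots,2$. Use (2) to define $\psi$ with $k\le n$ arguments. By Tonelli's theorem, this is the $n$-variate exponent with $n-k$ arguments set to zero. It is therefore symmetric, and the assumption on $r$ makes it finite and smooth on $(0,\infty)^k$.

To obtain (7) for $2\le k\le n$, write

$$1-\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}=\left[1-\mathrm e^{-\langle\boldsymbol\lambda_{-i},\boldsymbol y_{-i}\rangle}\right]+\lambda_i\int_0^{y_i}\mathrm e^{-\langle\boldsymbol\lambda_{-i},\boldsymbol y_{-i}\rangle-\lambda_it}\,\mathrm dt.$$

Integrate this against $\rho_k(|\boldsymbol y|)\,\mathrm d\boldsymbol y$, and exchange the integrals in $t$ and $y_i$. All terms are non-negative, which justifies the exchange and shows that $K(\boldsymbol\lambda)\le\psi(\boldsymbol\lambda)/\lambda_i<\infty$.

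Apart from the form of the marginal exponent, the rest of the proof in Section 3 uses only (7), symmetry and smoothness, and it never involves more than $n$ arguments. It thus applies unchanged with arguments in $(0,\infty)$. $\square$

**Example 2.** Take $n=2$ and $r(s)=2s^{-2}\,\mathbb 1_{(0,1)}(s)$. The margins have Lévy density $2s^{-1}(1-s)$ on $(0,1)$, so they are beta CRMs. Since $r$ vanishes on $[1,\infty)$, it is not a mixture of exponentials, and the vector has no representation with independent exponential scores. Proposition 2 applies to it nonetheless.
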